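# Herded Gibbs Sampling Beyond the 1/T Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herded Gibbs is a deterministic sampler whose sample frequencies converge at rate $O(1/T)$ on fully connected binary models. We show that the same samples support the square of this rate. If they are averaged with fixed parabolic weights, the error is $o(1/T)$ for every model, and $O(1/T^2)$ up to logarithms for almost every model. It is $O(T^{-2+\varepsilon})$ for almost every Boltzmann machine and for every model with algebraic probabilities. No burn-in is needed. The exponent 2 and the universal rate $o(1/T)$ are both optimal among all estimators based on the samples. Finally, a variant that stores $r$ numbers per conditional distribution converges at rate $O(1/T^r)$ for every model.

## 1 Introduction

The appeal of deterministic sampling is that it can beat the Monte Carlo rate $1/\sqrt T$. Herding [16] does so by recording its past errors and choosing each new sample to cancel them. Bornn, Chen, de Freitas, Eskelin, Fang and Welling [4] brought this idea to unnormalized distributions by herding each full conditional of a Gibbs sampler. Their main theorem concerns fully connected binary models whose Gibbs kernel has Dobrushin coefficient $\eta<1$. It bounds the total variation error by $O(1/T)$ after a burn-in of $O(\log T)$ sweeps.

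To our knowledge, this rate has not been improved. The theory of rotor walks [12] gives $O(1/T)$ bounds for occupation frequencies without burn-in, and related discrepancies have been bounded in terms of mixing times [14]. Yamashita and Suzuki [17] studied the additional error that arises when conditionals share weights. Faster rates are known for herding with optimized averaging weights [1, 13], but those weights are computed from the target moments, which are unknown here.

Plain averages cannot do better. Each new sample changes the vector of counts by a whole unit, so their error is not $o(1/T)$ unless the target is a point mass.

In this paper, we show that the obstacle lies in the averaging. Giving the $k$th of $T$ samples a weight proportional to $k(T+1-k)$ improves the rate for every model covered by [4], and squares it, up to logarithms, for almost all of them. The sampler is unchanged. We prove matching lower bounds, and then show that a change to the update rule gives any polynomial rate.

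For a single variable, herding is first-order sigma-delta modulation with constant input. The benefit of tapered averages in that case, and its link with discrepancy theory, are known [10, 11]. With several variables, each weight is updated at irregular times that depend on all the other weights. Our main task is to handle this interaction.

## 2 Herded Gibbs Sampling

Let $\pi$ be a distribution on $\{0,1\}^N$ with support $\mathcal X_+$, and let $d=|\mathcal X_+|$. Variables are updated in the order $1,\dots,N$, and one pass is a *sweep*. The state after $t$ single-variable steps is $X^{(t)}$. We assume throughout that the Gibbs sampler is irreducible on $\mathcal X_+$. This follows from the hypothesis $\eta<1$ of [4].

A *context* is a pair $v=(i,x_{-i})$ with $x\in\mathcal X_+$. There are at most $M=N2^{N-1}$ contexts. We write $p_v=\pi(X_i=1\mid x_{-i})$. We always condition on all the other variables, as in the fully connected case of [4], even if $\pi$ has conditional independences.

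> **Algorithm 1 (herded Gibbs [4]).** Choose $X^{(0)}\in\mathcal X_+$ and weights $w_v\in(p_v-1,p_v]$. To update variable $i$ in context $v$:
>
> 1. Set $X_i=1$ if $w_v>0$, and $X_i=0$ otherwise.
> 2. Replace $w_v$ by $w_v+p_v-X_i$.

We call $w_v+1-p_v$ the *phase* of $v$, and denote its initial value by $u_v$. An update adds $p_v$ to the phase modulo 1, keeping it in $(0,1]$. The new phase lies in $(0,p_v]$ if the output was 1, and in $(p_v,1]$ if it was 0.

Put $e_v(k)=p_v-X_i$ if context $v$ is used in sweep $k$ with output $X_i$, and $e_v(k)=0$ otherwise. Algorithm 1 responds to the sum of these errors. In our variant, older errors count slightly more.

> **Algorithm 2 (herded Gibbs of order $r$).** Choose $X^{(0)}\in\mathcal X_+$ and $\alpha\in(0,1)$, and let
> $$K(m)=\sum_{j=0}^{r-1}\binom{r-1}{j}\binom mj\alpha^j .$$
> To update variable $i$ in context $v$ during sweep $k$:
>
> 1. If $p_v\in\{0,1\}$, set $X_i=p_v$.
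> 2. Otherwise set $X_i=1$ if $\sum_{l<k}K(k-l)e_v(l)>0$, and $X_i=0$ if not.

Since $K$ is a polynomial of degree $r-1$, it suffices to store the $r$ sums $\sum_l l^je_v(l)$, $0\le j<r$. An update touches only the current context and takes $O(r^2)$ arithmetic operations. The case $r=1$ is an instance of Algorithm 1. As in [4], arithmetic is exact.

## 3 Analysis

We write $\|\cdot\|=\frac12\|\cdot\|_1$ for the total variation norm, $\delta_x$ for the point mass at $x$, and $\mu_k=\delta_{X^{(kN)}}$.

**Definition 1.** For $1\le k\le T$, let $a_k$ be proportional to $[k(T+1-k)]^{r-1}$, with $\sum_k a_k=1$. The *average of order $r$* and its error are
$$Q^{(\tau)}_{T,r}=\sum_{k=1}^Ta_k\,\mu_{\tau+k},\qquad \mathrm{Err}_r(T)=\sup_{\tau\ge0}\big\|Q^{(\tau)}_{T,r}-\pi\big\|.$$

Order 1 is the plain average studied in [4]. For every $r$, the coefficients are positive and do not depend on the model or on the samples. The supremum includes $\tau=0$, so our bounds need no burn-in.

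To see why order 2 helps, let $c(k)=\mu_1+\dots+\mu_k$. For a fixed vector $\bar D$, put
$$D(k)=c(k)-k\pi-\bar D,\qquad \Delta(T)=\sup_{\tau\ge0}\ \max_{1\le j\le T}\Big\|\sum_{k=\tau}^{\tau+j-1}D(k)\Big\|. \tag{1}$$
For $r=2$ we have $a_k=Ak(T+1-k)$ with $A=6/(T(T+1)(T+2))$. Let $S_j=\sum_{k=0}^jD(\tau+k)$. Since $\mu_k-\pi=D(k)-D(k-1)$, two summations by parts give
$$Q^{(\tau)}_{T,2}-\pi=A\sum_{k=0}^T(2k-T)D(\tau+k)=A\Big(TS_T-2\sum_{j=0}^{T-1}S_j\Big).$$
Therefore
$$\mathrm{Err}_2(T)\le 18\,\Delta(T+1)/T^2. \tag{2}$$

The rate $O(1/T)$ says that $D(k)$ is bounded. We need to show that its values also cancel over time. For one variable, $D(k)$ is a sawtooth function evaluated along a rotation of the circle, and the cancellation is classical. The next theorem extends it to any number of variables.

A *polynomial family* is a set of targets $\pi_\theta(x)\propto q_x(\theta)$, $x\in\mathcal X_+$, with $\theta$ in an open subset of a Euclidean space. Here the $q_x$ are polynomials with real algebraic coefficients, positive on that set. Boltzmann machines and Ising models are examples, with $\theta$ the exponentials of the couplings and fields. Parameters may be tied.

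**Theorem 1.** *Algorithm 1 satisfies the following bounds, from every initialization.*

*(a) For every target, $\mathrm{Err}_2(T)=o(1/T)$.*

*(b) For Lebesgue almost every target with support $\mathcal X_+$,*
$$\mathrm{Err}_2(T)=O\big((\log T)^{2d+2}/T^2\big).$$

*(c) In every polynomial family, for almost every $\theta$ and all $\varepsilon>0$,*
$$\mathrm{Err}_2(T)=O(T^{-2+\varepsilon}).$$
*In particular, this holds for every target whose probabilities are algebraic numbers.*

*The exceptional null sets do not depend on the initialization. The implied constants may depend on the target, the initialization and $\varepsilon$.*

The proof is in Appendix A. We first show that, after a transient, the vectors $c(k)$ are exactly the lattice points in finitely many translated polyhedral cylinders parallel to $\pi$. This description makes no reference to the update times. We then bound $\Delta(T)$ by Fourier analysis. Parts (a) and (b) are proved from first principles, and part (c) uses the subspace theorem for manifolds [5].

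No other use of the samples improves the exponent in (b) or the rate in (a).

**Theorem 2.** *Fix $X^{(0)}$ and phases $u_v\in(0,1)$, and let $\pi$ range over the strictly positive distributions. Let $\hat\pi_T$ be any function of the states that Algorithm 1 visits in its first $T$ sweeps.*

*(a) For all $T$ and $\gamma>0$, the targets with $\|\hat\pi_T-\pi\|\le\gamma/T^2$ have Lebesgue measure at most $C_N\gamma^{2^N-1}$. Consequently $\limsup_T T^2\|\hat\pi_T-\pi\|>0$ for almost every $\pi$.*

*(b) For every positive sequence $\varepsilon_T\to0$, a dense set of targets has $\|\hat\pi_T-\pi\|>\varepsilon_T/T$ for infinitely many $T$.*

To go faster, or to remove the exceptional targets, one must therefore change the sampler. Let $\eta_k$ be the Dobrushin coefficient of $k$ Gibbs sweeps on $\mathcal X_+$, with $\eta_0=1$, and put $\kappa=\sum_{k\ge0}\eta_k$. The Gibbs kernel is irreducible and has a positive diagonal, so $\kappa<\infty$. Under the hypothesis of [4], $\kappa\le1/(1-\eta)$. Let $\pi_*=\min_{x\in\mathcal X_+}\pi(x)$.

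**Theorem 3.** *Let $r\ge1$, let $G>12\kappa M/\pi_*$ be an integer, and run Algorithm 2 with $\alpha=2^{-r-1}/G$. Then, for every target and every $T\ge1$,*
$$\mathrm{Err}_r(T)\le C_r\,(G/T)^r,$$
*where $C_r$ depends only on $r$.*

Algorithm 2 adapts higher-order sigma-delta modulation [7]. In particular, it borrows Güntürk's idea of using a feedback filter whose $\ell_1$ norm is close to one [9]. The additional difficulty is that a context can correct its error only when it is visited. We prove by a joint induction that the weights stay bounded and that every context is visited regularly.

## 4 Example: A Simple Complete Graph

Consider the two-variable model of [4] with $\pi(00)=\pi(01)=\pi(10)=1/8$ and $\pi(11)=5/8$. Start Algorithm 1 at $11$ with all phases equal to $1/2$. The samples repeat the cycle
$$11,\ 11,\ 00,\ 01,\ 10,\ 11,\ 11,\ 11 .$$
For $k=0,\dots,7$, the number of the first $k$ samples with $X_1=0$, minus $k/4$, equals
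$$0,\ -\tfrac14,\ -\tfrac12,\ \tfrac14,\ 1,\ \tfrac34,\ \tfrac12,\ \tfrac14 .$$
The plain estimate of $\pi(X_1=0)$ thus has error exactly $1/T$ whenever $T\equiv4\pmod 8$.

These eight numbers have mean $1/4$. After the mean is subtracted, every sum of consecutive terms has modulus at most $3/2$. The argument for (2) shows that the order-2 estimate has error at most $27/T^2$ for all $T$. Here the cancellation comes from periodicity. Theorem 1 also covers irrational targets, whose trajectories are never periodic.

## 5 Conclusions and Future Work

For almost every fully connected binary model, herded Gibbs samples determine the target with convergence exponent exactly 2, and a fixed parabolic average attains this exponent. A higher-order update attains any exponent for every model.

These results concern the dependence on $T$. The constants in Theorem 1 are not explicit. The constant in Theorem 3 and the memory of both algorithms are exponential in $N$, as in [4]. It would be useful to know how soon the faster rate sets in, and whether Theorem 1 extends to non-binary variables. We make no claim about the version for sparse graphs, in which different contexts share a weight.

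## A Proof of Theorem 1

### A.1 Notation

**Transition kernels.** Let $\mathcal T_i$ be the Gibbs update of variable $i$ on $\mathcal X_+$, and let $\mathcal T=\mathcal T_1\cdots\mathcal T_N$. For a context $v=(i,x_{-i})$, let $x^0$ and $x^1$ be the two completions of $x_{-i}$. If step $t$ uses $v$ during sweep $k$, then for either algorithm
$$\delta_{X^{(t)}}=\delta_{X^{(t-1)}}\mathcal T_i+e_v(k)(\delta_{x^0}-\delta_{x^1}). \tag{3}$$
When $p_v\in\{0,1\}$ we have $e_v\equiv0$.

**The context graph.** The vertices of this directed graph are the contexts. For each $i$ and $x\in\mathcal X_+$ there is an edge $(i,x)$ from $(i,x_{-i})$ to $(i+1,x_{-(i+1)})$, with indices modulo $N$. A step that updates variable $i$ and produces $x$ traverses this edge. The sampler is thus a walk, starting from a context $o$. Let $n(k)$ be its vector of edge counts after $k$ sweeps. The entries of $n(k)$ with $i=N$ form $c(k)$.

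For a vector $n$ indexed by edges, let $n_{v,b}$ be its entry on the edge leaving $v$ with output $b$, or zero if there is no such edge. Put
$$n_v=n_{v,0}+n_{v,1},\qquad \ell_v(n)=p_vn_v-n_{v,1}.$$
For an edge $f$ leaving $v$, put $I(f)=(0,p_v]$ if its output is 1, and $I(f)=(p_v,1]$ if its output is 0.

**Lattices and cylinders.** Let $L$ be the smallest rational subspace of $\mathbb R^{\mathcal X_+}$ containing $\pi$. Put
$$\Lambda=L\cap\mathbb Z^{\mathcal X_+},\qquad s(z)=\sum_xz_x,\qquad H=L\cap\ker s .$$
Let $\Lambda^*\subset L$ be the dual lattice. By the minimality of $L$,
$$m\cdot\pi\ne0\quad\text{for all }m\in\Lambda^*\setminus\{0\}. \tag{4}$$

For $z\in L$, define an edge vector by $\tilde z_{(i,x)}=z_x$. It is a circulation, that is, its inflow equals its outflow at every context. Write $\ell_v(z)=\ell_v(\tilde z)$. This form is zero if $p_v\in\{0,1\}$. Otherwise it is a positive multiple of
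$$z_{x^0}/\pi(x^0)-z_{x^1}/\pi(x^1). \tag{5}$$
By irreducibility, $\mathcal X_+$ is connected under single flips. Hence the common kernel of the $\ell_v$ is $\mathbb R\pi$.

A *cylinder* is a set $\{z\in L:\ell_v(z)\in J_v\text{ for all }v\}$, where the $J_v$ are bounded intervals. It has the form $W+\mathbb R\pi$ with $W\subset H$ bounded.

### A.2 Bounded Counting Error

The first lemma is an estimate of the kind used for rotor walks [12]. It applies to both algorithms.

**Lemma 4.** *Suppose that $|\sum_ke_v(k)|\le\beta$ for every $v$, where the sum is over a given block of $T$ consecutive sweeps. Then the number of traversals of each edge $(i,x)$ in that block differs from $T\pi(x)$ by at most $2\kappa(\beta M+1)$.*

*Proof.* For $0\le i\le N$, let $\nu_i=\sum_k\delta_{X^{((k-1)N+i)}}$, summed over the block. By (3),
$$\sum_{i=1}^N\|\nu_i-\nu_{i-1}\mathcal T_i\|\le\beta M.$$
Also $\|\nu_N-\nu_0\|\le1$. Markov kernels do not increase the norm, so $\|(\nu_0-T\pi)(I-\mathcal T)\|\le\beta M+1$.

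A vector $\nu$ of total mass zero satisfies $\nu=\sum_{k\ge0}\nu(I-\mathcal T)\mathcal T^k$. Therefore $\|\nu_0-T\pi\|\le\kappa(\beta M+1)$, and so $\|\nu_i-T\pi\|\le\kappa(\beta M+1)+\beta M$. Finally, $\kappa\ge1$, and each entry of a vector of mass zero is bounded by its norm. ∎

For Algorithm 1, the sum of the errors is the change in the phase, so we may take $\beta=1$. Thus $n(k)-k\tilde\pi$ is bounded.

### A.3 The Counts are Lattice Points in Cylinders

**Proposition 5.** *For Algorithm 1 there are an integer $k_0$ and finitely many triples $(Z_a,t_a,c_a)$, each consisting of a cylinder, an integer and a vector, with the following property. For every $k\ge k_0$, exactly one pair $(a,z)$ satisfies $z\in\Lambda\cap Z_a$ and $t_a+s(z)=k$. For this pair, $c(k)=c_a+z$.*

The proof needs a way to recognize count vectors without running the sampler. The next lemma adapts the "no cycles" characterization of Friedrich and Levine [8, Theorem 1].

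**Lemma 6.** *Let $n$ be an edge vector with positive integer entries, and let $y$ be a context. There is a time at which the walk is at $y$ with edge counts $n$ if and only if one can choose an edge $f_v$ leaving each $v$ so that:*

*(i) the outflow minus the inflow of $n$ at each $v$ is $\mathbb I[v=o]-\mathbb I[v=y]$;*

*(ii) $u_v+\ell_v(n)\in I(f_v)$ for each $v$;*

*(iii) from any context, following the edges $f_v$ leads to $y$.*

*Proof.* Suppose there is such a time, and let $f_v$ be the last exit from $v$. Condition (i) holds for any walk. Condition (ii) holds because $u_v+\ell_v(n)$ is the current phase. The head of $f_v$ either is $y$ or has a later last exit than $v$, which gives (iii).

Conversely, assume (i)–(iii). The sequence of successive exits from $v$ is determined by $u_v$ and $p_v$. The number of ones among its first $n_v$ terms is the unique integer $j$ with $u_v+p_vn_v-j\in(0,1]$. By (ii), these terms have counts $n_{v,0}$ and $n_{v,1}$, and the last of them is $f_v$.

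Stop the walk when it first stands at a context $y'$ that it has already left $n_{y'}$ times, and let $n'$ be its edge counts. Then $n'_v\le n_v$ for all $v$, so $n-n'\ge0$ on every edge. The net outflow of $n-n'$ at $v$ is $\mathbb I[v=y']-\mathbb I[v=y]$, while its outflow at $y'$ is zero. Hence $y'=y$, and $n-n'$ is a circulation with no flow through $y$.

Suppose this circulation has positive outflow at some $v$. Then it is positive on $f_v$, since the last of the $n_v$ exits has not been used. So it also has positive outflow at the head of $f_v$. Repeating this argument and using (iii), we reach $y$, a contradiction. Thus $n=n'$. ∎

*Proof of Proposition 5.* The integer vectors $n(k)$ stay within a bounded distance of the rational subspace $\tilde L$. The image of the integer lattice in the quotient by $\tilde L$ is discrete. Hence the $n(k)$ lie in finitely many cosets of $\tilde\Lambda$. Choose one representative $n(t)$ of each such coset.

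For each representative, let $y$ be the context occupied after $t$ sweeps. For each choice of edges $(f_v)$ satisfying (iii), form the triple $(Z,t,c(t))$, where
$$Z=\{z\in L:\ u_v+\ell_v(n(t))+\ell_v(z)\in I(f_v)\text{ for all }v\}.$$

For large $k$, the vector $n(k)$ is positive. Write it as $n(t)+\tilde z$, with $n(t)$ a representative and $z\in\Lambda$. Then $s(z)=k-t$ and $c(k)=c(t)+z$. Since $\tilde z$ is a circulation, the walk occupies the same context after $k$ sweeps as after $t$ sweeps. Lemma 6 now provides a triple with $z\in Z$.

For uniqueness, let $(a,z)$ be any pair as in the statement. The vector $z-s(z)\pi$ is bounded independently of $k$, so $n(t_a)+\tilde z$ is positive for large $k$. It satisfies (i)–(iii), and its entries sum to $Nk$. By Lemma 6 it equals $n(k)$. This determines the representative and $z$. It also determines each $f_v$, because the intervals $I(f)$ at a context are disjoint. ∎

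### A.4 A Fourier Bound for the Accumulated Error

An *axis* is a line obtained by intersecting $H$ with the kernels of some of the $\ell_v$ (possibly none). Fix a nonzero *axis vector* on each of these finitely many lines. For a subspace $V\subseteq H$ spanned by axes, put
$$R_V(m)=\max_B\prod_{b\in B}\frac1{1+|m\cdot b|},$$
where $B$ ranges over the bases of $V$ made of axis vectors. An empty product is 1.

The edges of a polytope in $H$ defined by bounds on the $\ell_v$ are parallel to axes. So the direction space of each of its faces is spanned by axes. In particular this holds for $H$, and we write $R=R_H$.

**Proposition 7.** *One can choose $\bar D$ in (1) and a constant $C$ so that, for all $T\ge1$ and $0<\omega\le1$,*
$$\Delta(T)\le C\Big(1+\omega T+\sum_{m\in\Lambda^*\setminus\{0\}}\frac{R(m)\min\{T,|m\cdot\pi|^{-1}\}}{(1+\omega|m|)^{2d+2}}\Big). \tag{6}$$

Let $\chi_m(z)=\exp(-\iota\,m\cdot z)$, where $\iota$ is $\sqrt{-1}$ times the length of the unit circle. We first bound the Fourier transform of a polytope, by the standard use of the divergence theorem (compare [6]).

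**Lemma 8.** *Let $W\subset H$ be a closed polytope defined by interval constraints on the $\ell_v$ and contained in a fixed ball. Let $g$ be affine, with coefficients of modulus at most $|g|$. Then $|\int_Wg\chi_m|\le C|g|R(m)$, with $C$ independent of $W$, $g$ and $m$.*

*Proof.* We show by induction on dimension that each face $F$, with direction space $V$, satisfies $|\int_Fg\chi_m|\le C|g|R_V(m)$. This suffices, since the integral in the lemma vanishes if $W$ is not full-dimensional.

The claim is clear for vertices. Otherwise choose an axis vector $b\in V$ that maximizes $|m\cdot b|$. If $|m\cdot b|\le1$, then $R_V(m)\ge2^{-d}$ and the trivial bound suffices. If $|m\cdot b|>1$, put
$$\lambda=-\iota\,m\cdot b,\qquad g_1=g/\lambda-(\partial_bg)/\lambda^2.$$
Then $g\chi_m=\partial_b(g_1\chi_m)$ and $|g_1|\le C|g|/(1+|m\cdot b|)$. The divergence theorem and the induction hypothesis bound the integral by
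$$C|g|\sum_{V'}\frac{R_{V'}(m)}{1+|m\cdot b|},$$
where $V'$ runs over the direction spaces of the at most $2M$ facets of $F$. Any basis of $V'$ extends to a basis of $V$ by an axis vector $b'$, and $|m\cdot b'|\le|m\cdot b|$. So each summand is at most $R_V(m)$. ∎

*Proof of Proposition 7.* Terms with $k<k_0$ contribute $O(1)$, so assume $\tau\ge k_0$. By Proposition 5,
$$\sum_{k=\tau}^{\tau+j-1}(c(k)-k\pi)=\sum_a\ \sum_{\substack{z\in\Lambda\cap Z_a\\ s(z)\in[\tau-t_a,\,\tau-t_a+j)}}\big(c_a-t_a\pi+z-s(z)\pi\big).$$
Fix a nonempty cylinder $Z_a=W+\mathbb R\pi$ and one coordinate $g$ of the summand. The function $g$ is affine and invariant under translation along $\pi$. Let $J$ be the displayed interval, of length $j\le T$, and let $P=W+J\pi$. Discard the constraints whose form $\ell_v$ vanishes on $L$.

Normalize Lebesgue measure on $L$ so that $\Lambda$ has covolume one. Normalize it on $H$ so that $dz=dy\,dt$ for $z=y+t\pi$. We show that $\sum_{\Lambda\cap P}g$ differs from $j\int_Wg$ by at most the right side of (6). The proposition follows by taking each coordinate of $\bar D$ to be the sum over $a$ of these integrals.

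Move both endpoints of $J$ and of each $J_v$ outwards by $\omega$, or inwards by $\omega$. This gives closed prisms $P^\pm=W^\pm+J^\pm\pi$ with
$$P^-\subset P\subset P^+,\qquad \operatorname{vol}(P^+\setminus P^-)\le C\omega T.$$
The function $g$ is bounded on $P^+$, uniformly in $J$ and $\omega$. By writing $g=(g+C)-C$, we may assume that $g\ge0$ there.

Fix a smooth even probability density $\rho$ on $L$, supported where $|s|<1$ and all $|\ell_v|<1$. Let $\rho_\omega$ be its dilation by $\omega$, again of integral one. Since $g*\rho_\omega=g$, we have pointwise
$$(g1_{P^-})*\rho_\omega\ \le\ g1_P\ \le\ (g1_{P^+})*\rho_\omega .$$
By Poisson summation, the sums of the two outer functions over $\Lambda$ are
$$\sum_{m\in\Lambda^*}\hat\rho(\omega m)\int_{W^\pm}g\chi_m\int_{J^\pm}\chi_m(t\pi)\,dt .$$
The term $m=0$ is $j\int_Wg+O(\omega T)$. In every other term, the first factor is $O((1+\omega|m|)^{-2d-2})$ by smoothness. The second is $O(R(m))$ by Lemma 8, and the third is $O(\min\{T,|m\cdot\pi|^{-1}\})$. ∎

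### A.5 Proof of Parts (a) and (b)

*Proof of (a).* Fix $\omega$ and divide (6) by $T$. By (4) and dominated convergence, $\limsup_T\Delta(T)/T\le C\omega$. Since $\omega$ is arbitrary, $\Delta(T)=o(T)$. Now apply (2). ∎

For the remaining parts, let $T\ge2$ and take $\omega=1/T$. If $|m|>T^2$, then $T\le|m|^{1/2}\le\omega|m|$, so the corresponding term of (6) is at most $|m|^{-d-1/2}$. These terms have a bounded sum. Hence
$$\Delta(T)\le C(1+\Sigma(T)),\qquad \Sigma(T)=\sum_{\substack{m\in\Lambda^*\\0<|m|\le T^2}}R(m)\min\{T,|m\cdot\pi|^{-1}\}. \tag{7}$$
The sum $\Sigma(T)$ does not depend on the initialization. Sums of this type are familiar from the metric theory of Kronecker sequences [2].

*Proof of (b).* For almost every $\pi$ we have $L=\mathbb R^{\mathcal X_+}$ and $\Lambda^*=\mathbb Z^{\mathcal X_+}$. By (5), a set of equations $\ell_v(z)=0$ says that $z_x/\pi(x)$ is constant on the components of some graph on $\mathcal X_+$. It defines an axis exactly when there are two components. We may therefore take the axis vectors to have the form
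$$b_A=\pi1_A-\pi(A)\pi,\qquad A\subset\mathcal X_+,$$
where $\pi1_A$ is the entrywise product. If $b_{A_1},\dots,b_{A_{d-1}}$ is a basis of $H$, then $1_{\mathcal X_+},1_{A_1},\dots,1_{A_{d-1}}$ are linearly independent. Call a tuple of sets *admissible* if it has this last property.

First consider the terms of (7) with $|m\cdot\pi|>1$. For each basis, the points $(m\cdot\pi,m\cdot b_{A_1},\dots,m\cdot b_{A_{d-1}})$ form a lattice in $\mathbb R^d$, which has boundedly many points in each unit cube. Each term is at most twice the product of $(1+|t|)^{-1}$ over the coordinates $t$ of such a point. These terms therefore sum to $O((\log T)^d)$.

For the other terms,
$$1+\Big|\sum_{x\in A}m_x\pi(x)\Big|\le2(1+|m\cdot b_A|).$$
Write $\pi=q/s(q)$ with $q\in(0,1)^d$, and put $y_x=m_xq_x$ and $y(A)=\sum_{x\in A}y_x$. The sum of these terms is at most a constant depending on $q$ times
$$Y(T,q)=\sum_{(A_j)\text{ admissible}}\ \sum_{0<|m|\le T^2}\min\{T,|y(\mathcal X_+)|^{-1}\}\prod_{j=1}^{d-1}\frac1{1+|y(A_j)|}.$$

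We integrate one summand over $q$. Let $S$ be the support of $m$. The forms $y(\mathcal X_+),y(A_1),\dots,y(A_{d-1})$ span the linear forms in $(y_x)_{x\in S}$. Choose a basis among them that contains $y(\mathcal X_+)$, and bound the unused factors by 1.

Now use the chosen forms as variables of integration. Their matrix has a nonzero integer determinant, and each form has modulus at most $dT^2$. The integral is thus at most
$$C(\log T)^d\prod_{x\in S}|m_x|^{-1}.$$
Summing over $m$ and over the tuples gives $\int Y(T,q)\,dq\le C(\log T)^{2d}$.

It follows that $\sum_{j\ge1}Y(2^j,q)/j^{2d+2}$ is finite for almost every $q$. Since $Y$ increases with $T$, we obtain $\Sigma(T)=O((\log T)^{2d+2})$ for almost every $\pi$. Apply (7) and (2). ∎

### A.6 Proof of Part (c)

Schmidt's subspace theorem has been used before to count lattice points in algebraic polytopes [3, 15]. We need its extension to families.

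**Subspace theorem for manifolds** ([5, Theorem 1]). *Let $\Phi:U\to\mathrm{GL}_k(\mathbb R)$ be analytic on a connected open subset $U$ of a Euclidean space. Suppose that the Zariski closure of its image is defined over $\overline{\mathbb Q}$. Then, for almost every $\theta\in U$ and every $\varepsilon>0$, all but finitely many solutions $m\in\mathbb Z^k$ of*
$$\prod_{i=1}^k|(\Phi(\theta)m)_i|\le|m|^{-\varepsilon}$$
*lie in a finite union of proper rational subspaces.*

The hypothesis holds when the entries of $\Phi$ are polynomials with algebraic coefficients. Indeed, the condition that a polynomial vanish on the image is then a linear system over $\overline{\mathbb Q}$ in its coefficients.

**Lemma 9.** *Let $\varphi_0,\dots,\varphi_h$ be linear forms on $\mathbb R^{h+1}$ whose coefficients are polynomials in $\theta$ over the real algebraic numbers. For almost every $\theta$ at which the forms are independent, and every $\varepsilon>0$, there is $\gamma>0$ such that*
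$$|\varphi_0(m)|\prod_{j=1}^h(1+|\varphi_j(m)|)\ge\gamma|m|^{-\varepsilon} \tag{8}$$
*for all $m\in\mathbb Z^{h+1}$ with $\varphi_0(m)\ne0$.*

*Proof.* Take a nonzero rational subspace $V$ and any $\dim V$ of the forms. Express their restrictions to $V$ in a basis of $V\cap\mathbb Z^{h+1}$. Apply the theorem above on each component of the open set of $\theta$ where these restrictions are independent. There are countably many such applications, so we may fix $\theta$ outside all their null sets.

We prove (8) on each rational subspace $V$, with $\gamma$ depending on $V$, by induction on its dimension. If $\varphi_0$ vanishes on $V$, there is nothing to prove. Otherwise choose, among the restricted forms, a basis of the dual of $V$ that contains $\varphi_0$. The left side of (8) is at least the product of the moduli of these forms.

Hence (8) holds on $V$ outside finitely many points and finitely many proper rational subspaces. The points are handled by decreasing $\gamma$, and the subspaces by induction. ∎

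*Proof of (c).* Let $L_0$ be the smallest rational subspace containing all the vectors $q(\theta)$. Each proper rational subspace of $L_0$ contains $q(\theta)$ only on the zero set of a nonzero polynomial. So $L=L_0$ for almost every $\theta$, and we may regard $\Lambda^*$ and $H$ as fixed. Let $h=\dim H$.

By (5), each nonzero $\ell_v$ is proportional to $q_{x^1}(\theta)z_{x^0}-q_{x^0}(\theta)z_{x^1}$. An axis is the common kernel in $H$ of $h-1$ independent such forms. By Cramer's rule in a rational basis of $H$, it is spanned by a vector from a fixed finite list of polynomial vectors $b(\theta)$ with algebraic coefficients. Use these as the axis vectors.

Apply Lemma 9, in a basis of $\Lambda^*$, to the form $m\cdot q(\theta)$ together with each choice of $h$ forms $m\cdot b(\theta)$. In view of (4), for almost every $\theta$, every basis $b_1,\dots,b_h$ of axis vectors satisfies
$$|m\cdot\pi|\prod_{j=1}^h(1+|m\cdot b_j|)\ge\gamma|m|^{-\varepsilon}\qquad(m\in\Lambda^*\setminus\{0\}). \tag{9}$$

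Fix such a basis. Split the vectors with $0<|m|\le T^2$ into $O((\log T)^h)$ classes, according to the integers $k_j\ge0$ for which
$$2^{k_j}\le1+|m\cdot b_j|<2^{k_j+1}.$$
Apply (9) to the members of one class and to their differences. It shows that the numbers $m\cdot\pi$ in that class are separated from zero and from each other by at least $\gamma'T^{-2\varepsilon}2^{-\sum_jk_j}$. A class has $O(T^{2d})$ members, so
$$\sum_{m\text{ in the class}}\frac1{|m\cdot\pi|}\prod_{j=1}^h\frac1{1+|m\cdot b_j|}\le CT^{2\varepsilon}\log T .$$
Summing over classes and bases gives $\Sigma(T)=O(T^{2\varepsilon}(\log T)^d)$. Since $\varepsilon$ is arbitrary, (7) and (2) give the claim. A target with algebraic probabilities is the case of a constant family. ∎

## B Proof of Theorem 2

The number of ones among the first $k$ outputs of context $v$ is $\lceil u_v+kp_v\rceil-1$. Each context is used at most once per sweep. So the first $T$ sweeps are determined by the signs of
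$$u_v+kp_v-j,\qquad 1\le j\le k\le T. \tag{10}$$

*Proof of (a).* We count trajectories, as is done for one variable in [11]. After multiplication by $\pi(x^0)+\pi(x^1)$, each expression (10) is linear in $\pi$. There are at most $MT^2$ of them, on a simplex of dimension $h=2^N-1$. An arrangement of this many hyperplanes has $O(T^{2h})$ faces, so $\hat\pi_T$ takes $O(T^{2h})$ values.

The targets within $\gamma/T^2$ of one value have measure $O((\gamma/T^2)^h)$. This proves the first claim. By Fatou's lemma, the targets with $\limsup_TT^2\|\hat\pi_T-\pi\|<\gamma$ also have measure at most $C_N\gamma^h$. Now let $\gamma\to0$. ∎

*Proof of (b).* Let $B$ be the product of the denominators of those $u_v$ that are rational. Consider targets $\pi^0\propto q$, where the $q_x$ are positive integers with $q_x\equiv0\pmod B$ if $x$ has an even number of ones, and $q_x\equiv1\pmod B$ otherwise. These targets are dense.

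For such a target, the denominator of each $p_v$ is coprime to $B$. Hence $u_v+kp_v$ is never an integer. It takes finitely many values modulo 1, so it stays a fixed distance from the integers. By (10), there is $\gamma>0$ such that all targets within $\gamma/T$ of $\pi^0$ give the same value of $\hat\pi_T$.

Once $\varepsilon_T<\gamma/2$, this ball contains a nonempty open set of targets whose error exceeds $\varepsilon_T/T$. Thus, for each $T_0$, the targets with such an error at some $T\ge T_0$ contain a dense open set. Baire's theorem completes the proof. ∎

## C Proof of Theorem 3

### C.1 Bounded Weights

Put $w_v(k)=\sum_{l\le k}K(k-l)e_v(l)$. Both $e_v$ and $w_v$ vanish for $k\le0$. Since $K(0)=1$, Algorithm 2 tests the sign of $w_v(k)-e_v(k)$.

**Proposition 10.** *Under the hypotheses of Theorem 3, $|w_v(k)|\le2$ for all $v$ and $k$.*

*Proof.* Identify sequences with formal power series in $\xi$. The series of $K$ is $(1-(1-\alpha)\xi)^{r-1}/(1-\xi)^r$. Hence
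$$e_v=(1-\xi)\Psi^{r-1}w_v,\qquad \Psi=\frac{1-\xi}{1-(1-\alpha)\xi}. \tag{11}$$
The coefficients of $\Psi$ have $\ell_1$ norm 2, and $(1-\xi)(\Psi-1)=-\alpha\xi\Psi$. Therefore
$$(1-\xi)\Psi^{r-1}=1-\xi-\alpha\xi(\Psi+\dots+\Psi^{r-1}),$$
which gives
$$w_v(k)=w_v(k-1)+e_v(k)+\zeta_v(k),\qquad|\zeta_v(k)|\le2^r\alpha\max_{l<k}|w_v(l)|. \tag{12}$$

Assume the proposition for all contexts at all times before $k$. Then $|\zeta_v(l)|\le1/G$ for $l\le k$. If $k>G$, summing (12) gives
$$\Big|\sum_{l=k-G}^{k-1}e_v(l)\Big|\le5\quad\text{for every }v.$$
Since $G\pi_*>2\kappa(5M+1)$, Lemma 4 shows that every edge is traversed during these $G$ sweeps.

If $p_v\in\{0,1\}$, then $w_v\equiv0$. Otherwise, let $l\le k$ be the last sweep in which $v$ gave output 0, with $l=0$ if there is none. Then $k-l\le G$: this is trivial if $k\le G$, and follows from the previous paragraph if $k>G$.

The decision rule gives $w_v(l)\le p_v\le1$, and $e_v\le0$ on $(l,k]$. By (12), $w_v(k)\le1+G\cdot(1/G)=2$. The same argument with the last output 1 gives $w_v(k)\ge-2$. ∎

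### C.2 The Convergence Rate

By (11), $e_v=(1-\xi)^rg_v$, where $g_v=(1-(1-\alpha)\xi)^{-(r-1)}w_v$. Proposition 10 gives $|g_v(k)|\le2\alpha^{1-r}$. Extend the sequence $a_k$ by zero outside $[1,T]$, and let $\nabla$ be the difference operator. Summing by parts $r$ times gives, for every integer $j$,
$$\Big|\sum_ka_ke_v(k+j)\Big|\le2\alpha^{1-r}\|\nabla^ra\|_1. \tag{13}$$

For $v=(i,x_{-i})$ with $0<p_v<1$, put $\sigma_v=(\delta_{x^0}-\delta_{x^1})\mathcal T_{i+1}\cdots\mathcal T_N$. For the other contexts put $\sigma_v=0$. Each $\sigma_v$ has mass zero and norm at most 1. Iterating (3) gives
$$\mu_k-\pi=(\mu_0-\pi)\mathcal T^k+\sum_v\sum_{l\ge0}e_v(k-l)\,\sigma_v\mathcal T^l .$$
Since $\eta_{\tau+k}\le\eta_k$, it follows from (13) that
$$\mathrm{Err}_r(T)\le\sum_{k=1}^Ta_k\eta_k+2M\kappa\,\alpha^{1-r}\|\nabla^ra\|_1. \tag{14}$$

It remains to estimate the coefficients. All implied constants below depend only on $r$. The sum of $[k(T+1-k)]^{r-1}$ over $[1,T]$ is at least a constant times $T^{2r-1}$.

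Each $r$th difference of this unnormalized sequence that involves only points of $[1,T]$ is $O(T^{r-2})$. At most $2r$ other differences are nonzero. They involve only points within $r$ of an endpoint, and each is $O(T^{r-1})$. Hence
$$\|\nabla^ra\|_1=O(T^{-r}),\qquad a_k=O(k^{r-1}T^{-r}).$$

The sequence $\eta_k$ is nonincreasing, so $\eta_k\le\kappa/(k+1)$. It is also submultiplicative, so $\eta_k\le2^{-\lfloor k/\lceil2\kappa\rceil\rfloor}$. Therefore $\sum_kk^{r-1}\eta_k=O(\kappa^r)$.

Finally, $\kappa\le M\kappa\le G$ and $\alpha^{1-r}=(2^{r+1}G)^{r-1}$. Both terms of (14) are thus $O((G/T)^r)$, which proves Theorem 3. ∎
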